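# On the approximation of Tanimoto-type kernels by polynomials and their quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** On binary vectors the Tanimoto kernel is a quotient of two quadratic polynomials. Its extensions to nonnegative and to arbitrary real vectors are not differentiable, and have to be smoothed when derivatives are needed. This paper determines how well they can be approximated by polynomials, and by quotients of polynomials, of degree $d$ in dimension $n$. For polynomials the optimal error has order $\min\{1,\sqrt n/d\}$ on nonnegative vectors and $\min\{1,n/d\}$ on real vectors. Quotients gain a factor $\exp(-\Theta(\sqrt{d/n}))$ in both cases, and a further factor $1/\log d$ on real vectors only. In particular, a small fixed error on real vectors requires quotients of degree $\Theta(n/\log n)$. The results follow from a multivariate version of Newman's theorem on the absolute value, with matching lower and upper bounds.

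## 1 Introduction

The Tanimoto kernel, or Jaccard index, is a standard similarity measure for molecular fingerprints [2]. It was extended from binary to nonnegative attributes as the MinMax kernel. Szedmak and Bach [1] developed a version for arbitrary real-valued functions, which on vectors agrees with the generalized min-max kernel of [3]. They gave an explicit polynomial feature map for sets, wrote the general kernel as a quotient of piecewise linear functions, and proposed a smooth approximation. A different extension, the dot product Tanimoto kernel [2, 4], is a smooth quotient of quadratics, but in general it takes other values on non-binary vectors.

This paper asks how far these representations can be improved. Can the piecewise linear numerator and denominator be replaced by polynomials of small degree? Can polynomial features of small degree work for real attributes? Table 1 summarizes the answer. Each extension of the domain has a polynomial cost in the dimension. This includes the last one, although the real-valued kernel is just the MinMax kernel of the positive and negative parts.

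| Attributes | Polynomials | Quotients of polynomials |
|---|---|---|
| binary | $O(1)$ | $2$ (no error) |
| nonnegative | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| real | $\Theta(n)$ | $\Theta(n/\log n)$ |

*Table 1: The degree needed for a small fixed uniform error, on vectors whose norms agree within a factor of two.*

In one variable the problem is classical. The best error for $|x|$ has order $1/d$ with polynomials [5], and is $\exp(-\Theta(\sqrt d))$ with quotients [6, 7]. Substituting Newman's quotient into every coordinate, as is done for ReLU networks in [8], approximates the kernel within $\varepsilon$ in degree $O(n\log^2(n/\varepsilon))$.

In the other direction, the approximate degree bound for statistical distance in [9] gives the nonnegative polynomial entry of Table 1 up to logarithmic factors. Rational and large-error lower bounds for Boolean functions appear in [10, 11]. We are not aware of earlier sharp bounds for quotients in which both the dimension and the error vary, either for the kernel or for the $\ell_1$ norm.

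Our lower bounds compare two product measures with equal moments, an idea from nonparametric statistics [12, 13]. A denominator reweights these measures, and the main task is to control the reweighting through its total degree. Our construction uses poles that adapt to the input and whose denominator is shared by all coordinates.

### 1.1 Notations

The letters $c,C$ denote positive absolute constants which may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The imaginary unit is $\mathrm i$, and $T_k$ is the Chebyshev polynomial of degree $k$. Degree always means total degree.

For a function $f$ on a set $X$, let $E_d(f;X)$ be the infimum of the uniform error on $X$ over real polynomials of degree at most $d$. Let $R_d(f;X)$ be the same infimum over quotients $P/Q$ of two such polynomials, where $Q$ has no zero on $X$.

For $p\in\{1,2\}$ the unit ball of $\ell_p^n$ is $\mathbb B_p^n$, and
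$$f_p(v)=n^{1/p-1}\|v\|_1\le\|v\|_p .$$
Two rates occur throughout:
$$\alpha_1=\min\Big\{1,\frac{n}{d\log d}\Big\},\qquad \alpha_2=\min\Big\{1,\frac{\sqrt n}{d}\Big\}.$$

## 2 Kernels on vectors

The general Tanimoto kernel of [1] is
$$\kappa(x,y)=\frac{S-\Delta}{S+\Delta},\qquad S=\|x\|_1+\|y\|_1,\quad \Delta=\|x-y\|_1. \tag{1}$$

On binary vectors it equals $\langle x,y\rangle/u$, where $u=\|x\|_2^2+\|y\|_2^2-\langle x,y\rangle$. If both vectors have between $s$ and $2s$ ones, then $s\le u\le4s$. Expanding $1/u$ in powers of $1-u/(4s)$, similarly to [1], gives error $\varepsilon$ in degree $O(\log(1/\varepsilon))$. This is the first row of Table 1.

The kernel is scale invariant and discontinuous at the origin, so we fix the scale:
$$\Omega=\{(x,y)\in\mathbb R^n\times\mathbb R^n:\ 1\le\|x\|_1,\|y\|_1\le2\}.$$
The subset with nonnegative coordinates is $\Omega_+$. Two restrictions of the kernel will be used, with $n'=n-1$.

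- **Real slice ($p=1$).** For $v\in\mathbb B_1^{n'}$ take $x=(1,v)$ and $y=(1,0)$. This pair is in $\Omega$, and
$$\kappa=\frac1{1+f_1(v)}. \tag{2}$$

- **Nonnegative slice ($p=2$).** For $v\in\mathbb B_2^{n'}$ let the first coordinates of $x$ and $y$ be $1$. Let the others be $\frac14(n'^{-1/2}+v_j)^2$ and $\frac14(n'^{-1/2}-v_j)^2$, respectively. This pair is in $\Omega_+$, and
$$\kappa=\frac{S-f_2(v)}{S+f_2(v)},\qquad S=\frac{5+\|v\|_2^2}{2}. \tag{3}$$

## 3 Main results

We first state the results, starting with the MinMax kernel. The proofs follow in Sections 4–7.

### 3.1 Nonnegative vectors

**Proposition 1.** For all $n,d\ge2$ we have $E_d(\kappa;\Omega_+)\asymp\alpha_2$ and
$$c\,\alpha_2\,e^{-C\sqrt{d/n}}\le R_d(\kappa;\Omega_+)\le C\,\alpha_2\,e^{-c\sqrt{d/n}}.$$

Thus on nonnegative vectors division gains only a constant factor until the degree exceeds the dimension.

### 3.2 Arbitrary real-valued vectors

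**Proposition 2.** For all $n,d\ge2$ we have $E_d(\kappa;\Omega)\asymp\min\{1,n/d\}$ and
$$c\,\alpha_1\,e^{-C\sqrt{d/n}}\le R_d(\kappa;\Omega)\le C\,\alpha_1\,e^{-c\sqrt{d/n}}.$$

The bounds for quotients come from the following statement about the norm. For $n=1$ it is Newman's theorem.

**Proposition 3.** For $p\in\{1,2\}$, $n\ge1$ and $d\ge2$,
$$c\,\alpha_p\,e^{-C\sqrt{d/n}}\le R_d(f_p;\mathbb B_p^n)\le C\,\alpha_p\,e^{-c\sqrt{d/n}}.$$

Solving Propositions 1 and 2 for the degree gives the following.

**Corollary 4.** There is an absolute $\varepsilon_0>0$ such that the least degree achieving error $\varepsilon\le\varepsilon_0$ has order

- $\sqrt n/\varepsilon$ on $\Omega_+$ and $n/\varepsilon$ on $\Omega$, for polynomials;
- $n/(\varepsilon\log n)$ on $\Omega$, for quotients, if $\varepsilon\ge1/\log n$;
- $n\log^2(1/\varepsilon)$ on both domains, for quotients, if $\varepsilon\le\varepsilon_0/n$.

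In particular, an explicit feature map with polynomial coordinates needs degree at least $cn/\varepsilon$ on real vectors, however many features it has.

The lower bounds do not assume that the approximation is positive definite, and we do not claim this property for our constructions. We also do not determine the best constants in the exponents.

## 4 Background

We use three classical tools.

The first consists of the inequalities of Chebyshev and Bernstein [14]. If $g$ has degree at most $k$ and $|g|\le1$ on $[-1,1]$, then
$$|g(2)|\le4^k,\qquad |g''|\le Ck^2\ \text{ on }[-\tfrac12,\tfrac12]. \tag{4}$$

The second is the Hahn–Banach theorem. The distance from a vector to a subspace is attained by a functional of norm at most one that vanishes on the subspace.

The third is a form of the two-constants theorem. Let $\mathcal A=\{z\in\mathbb C:1/2<|z|<4\}$.

**Lemma 5.** There is an absolute $\theta>0$ such that every holomorphic $g$ with $|g|\le1$ on $\mathcal A$ satisfies
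$$\max_{[-2,-1]}|g|\le C\Big(\int_1^2|g|\Big)^\theta .$$

*Proof.* Let $a=\max_{[1,2]}|g|$. Cauchy's estimate gives $|g'|\le2$ on $[1,2]$, hence $\int_1^2|g|\ge a^2/8$. The two-constants theorem [15] on $\mathcal A\setminus[1,2]$ gives $|g(z)|\le a^{\omega(z)}$, where $\omega$ is the harmonic measure of $[1,2]$. This function has a positive minimum on $[-2,-1]$. ∎

## 5 Lower bound for quotients of polynomials

In this section we prove the lower bounds on $R_d$. In Proposition 3 we may assume $d\ge\sqrt n$. Indeed, $R_d$ is nonincreasing in $d$, and at $d=\lceil\sqrt n\rceil$ the claimed bound is already a positive constant.

### 5.1 The reference measure

Let $K\ge120$ be an absolute integer, to be fixed in Section 5.4. Until then no constant depends on $K$. Put
$$M=Kd,\qquad b=7\lceil\sqrt{d/n}\,\rceil,\qquad \mathcal T_1=\{(j/M)^{1/p}:1\le j\le M\},$$
and
$$\gamma=\min\Big\{(200n)^{-1/p},\ \Big(\sum_{t\in\mathcal T_1}\frac1t\Big)^{-1}\Big\}. \tag{5}$$
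The sum in (5) is at most $M(1+\log M)$ for $p=1$, and at most $2M$ for $p=2$. This is the source of the logarithm in $\alpha_1$.

Let the multiset $\mathcal T_2$ contain $b$ copies of each of $\gamma,\gamma/2,\dots,\gamma/2^{b-1}$. With the multiset union $\mathcal T=\mathcal T_1\cup\mathcal T_2$ define
$$H(x)=\prod_{t\in\mathcal T}\Big(1+\frac{x^2}{t^2}\Big),\qquad d\mu(x)=\frac{dx}{Z\,H(x)},$$
where $Z$ makes $\mu$ a probability measure on $\mathbb R$. Its moments are finite up to order $2M$.

We record two properties:
$$\frac{H(x)}{H(x/2)}\ge\Big(\frac85\Big)^{\#\{t\in\mathcal T:\ t\le|x|\}},\qquad \int|x|^p\,d\mu\le\gamma^p. \tag{6}$$
The first is checked factor by factor. For the second, the probability density proportional to $(1+x^2/\gamma^2)^{-2}$ has second moment $\gamma^2$. Multiplying it by a decreasing function of $|x|$ and normalizing can only reduce that moment.

### 5.2 Reweighting by a polynomial

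We call a probability measure $\nu$ *admissible* if $\mu/2\le\nu\le3\mu/2$.

**Lemma 6.** Let $\nu$ be admissible, and let $1\le W(x)\le2H(x)/H(x/2)$. If $G$ is a real polynomial on $\mathbb R^n$ of degree at most $D\le M$, then
$$\int G^2\prod_{j=1}^nW(v_j)\,d\nu^n\le\Big(2\int W\,d\nu-1\Big)^n e^{8D}\int G^2\,d\nu^n .$$

*Proof.* Let $g$ be univariate of degree $k\le D$. The function
$$\Phi(s)=s\int \frac{g(sx)^2}{H(x)}\,dx$$
is an odd polynomial of degree at most $2k+1$. For $s>0$ it equals $\int g(x)^2H(x/s)^{-1}dx$, which increases with $s$. So $|\Phi|\le\Phi(1)$ on $[-1,1]$, and (4) gives $\Phi(2)\le4^{2k+1}\Phi(1)$. By admissibility,
$$\int g^2W\,d\nu\le24\cdot16^k\int g^2\,d\nu .$$

Now expand any $g$ of degree at most $D$ as $\sum_kg_k$, where $g_k$ is a multiple of the $k$th orthogonal polynomial of $\nu$. By Cauchy–Schwarz, $g^2\le2g_0^2+2\sum_{k\ge1}2^kg_k^2$. Apply this to the second term of $\int g^2d\nu+\int g^2(W-1)d\nu$. With $a=2\int Wd\nu-1\ge1$, and norms in $L_2(\nu)$, we obtain
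$$\int g^2W\,d\nu\le a\|g_0\|^2+\sum_{k\ge1}(1+48\cdot32^k)\|g_k\|^2\le a\sum_ke^{8k}\|g_k\|^2 .$$

An inequality between positive semidefinite forms passes to their $n$th tensor powers. The expansion of $G$ contains only products of orthogonal polynomials whose degrees sum to at most $D$. This proves the claim. ∎

**Lemma 7.**

(a) If $\nu$ is admissible and $\deg G\le d+1$, then
$$\int_{\mathbb R^n\setminus\mathbb B_p^n}G^2\,d\nu^n\le e^{-M/4}\int G^2\,d\nu^n .$$

(b) If $\deg Q\le d$ and $\int Q^2d\mu^n=1$, then under $Q^2d\mu^n$ the expected number of coordinates with $|v_j|>\gamma$ is at most $n/2$.

*Proof.* (a) Take $W(x)=(8/5)^{M\min\{|x|^p,1\}}$. Counting the elements of $\mathcal T_1$ in (6) gives $W\le\frac85H(x)/H(x/2)$. Hence
$$W-1\le W\log W\le M|x|^p\frac{H(x)}{H(x/2)} .$$
After the substitution $x\mapsto2x$, (6) gives
$$\int(W-1)\,d\nu\le\tfrac32\,2^{p+1}M\gamma^p\le12M\gamma^p.$$
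Outside the ball, $\prod_jW(v_j)\ge(8/5)^M\ge e^{0.47M}$. By Lemma 6, the fraction of the integral lying outside is at most
$$\exp\big(24nM\gamma^p+8(d+1)-0.47M\big)\le\exp\big((0.12+0.1-0.47)M\big).$$

(b) Take $W=(8/5)^{b^2}$ for $|x|>\gamma$, and $W=1$ elsewhere. By (6), $W\le H(x)/H(x/2)$, so $\int Wd\mu\le2$. Lemma 6 and Jensen's inequality bound the expected number by
$$\frac{n\log3+8d}{0.47\,b^2}.$$
This is at most $n/2$, since $b^2\ge49\max\{1,d/n\}$. ∎

### 5.3 A bound in one variable

**Lemma 8.** Let $q\ge0$ be a polynomial of degree at most $2d$ with $\int q\,d\mu=1$ and $\int_{-\gamma}^\gamma q\,d\mu\ge1/2$. Every real polynomial $u$ of degree at most $2d$ satisfies
$$\int\big|\,|x|q(x)-u(x)\big|\,d\mu\ge\gamma e^{-Cb}.$$

*Proof.* Denote the integral by $\gamma\delta$, and assume $\delta\le1$. Divide $q$ and $u$ by $Z$, so that all integrals are taken against $dx/H(x)$.

The polynomial $u-xq$ is small on the positive axis and large on part of the negative axis. We compare the two sides by Lemma 5.

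*Step 1: growth at one scale.* Add one more copy of $\gamma$ to $\mathcal T$. Call the result $\mathcal T_*$, and the corresponding product $H_*$. For $0<r\le\gamma$, (5) and the geometric spacing of $\mathcal T_2$ give
$$\sum_{t\in\mathcal T_*}\min\{r/t,\,t/r\}\le1+4b+1\le5b. \tag{7}$$

Let $G$ be a real polynomial of degree at most $2d+1$ with $\int|G|/H_*\le1$. With $m=\#\{t\in\mathcal T_*:t\le r\}$, set
$$G_r(z)=\frac{r\,G(rz)}{H_*(r)\,z^{2m}} .$$
We claim that
$$|G_r|\le e^{Cb}\quad\text{on }\mathcal A. \tag{8}$$

The polynomial $h(z)=\prod_{t\in\mathcal T_*}(1-\mathrm iz/t)$ has no zeros in the closed upper half-plane, and $|h|^2=H_*$ on $\mathbb R$. The quotient $G/h^2$ vanishes at infinity. Cauchy's formula for it, together with conjugation for the lower half-plane, gives
$$|G(z)|\le\frac1{2\pi|\operatorname{Im}z|}\prod_{t\in\mathcal T_*}\Big(1+\frac{|z|}t\Big)^2 .$$
For $1/4\le\rho\le5$ we have
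$$\Big(1+\frac{\rho r}t\Big)^2\le\begin{cases}\rho^2(1+r^2/t^2)\,e^{8t/r},&t\le r,\\ e^{10r/t},&t>r.\end{cases}$$
By (7), $|G_r(z)|\le e^{50b}/|\operatorname{Im}z|$ for $1/4\le|z|\le5$. The mean of $\log|\operatorname{Im}z|$ over any circle of radius $1/4$ is at least $-\log8$. Since $\log|G_r|$ is subharmonic, (8) follows.

We also need that, for real $1\le|x|\le2$,
$$e^{-Cb}\le\frac{H(rx)}{H_*(r)\,x^{2m}}\le e^{Cb}. \tag{9}$$
Here $1\le H_*(rx)/H(rx)\le5$. In $H_*(rx)/(H_*(r)x^{2m})$, the factor belonging to $t\le r$ lies in $[(1+t^2/r^2)^{-1},1]$, and the factor belonging to $t>r$ lies in $[1,1+4r^2/t^2]$. So (9) also follows from (7).

*Step 2: choice of the scale.* Apply (8) to $G=q$ and $r_0=2^{-b}\gamma$. In this case $m=0$, and $H_*(r_0)\le e^{5b}$ by (7). The maximum principle gives $|q|\le e^{Cb}/\gamma$ on $|z|\le r_0$.

Hence, for an absolute integer $C_1$, the interval $|x|\le2^{-C_1b}\gamma$ has mass at most $1/4$ under $q\,dx/H$. The rest of $[-\gamma,\gamma]$ consists of $2C_1b$ dyadic intervals. After reflecting $q$ and $u$ if necessary, we find $r\in[2^{-C_1b}\gamma,\gamma/2]$ with
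$$\int_{-2r}^{-r}\frac qH\ge\frac1{8C_1b}.$$

*Step 3: comparison of the two sides.* Take $G=(u-xq)/(2\gamma)$. Since $2|x|/(1+x^2/\gamma^2)\le\gamma$, we have $\int|G|/H_*\le(\delta+1)/2\le1$, so (8) applies. Moreover,
$$\int_r^{2r}\frac{|G|}H\le\frac\delta2,\qquad \int_{-2r}^{-r}\frac{|G|}H\ge\frac{2^{-C_1b}}{8C_1b}-\frac\delta2 .$$
If $\delta\ge2^{-C_1b}/(8C_1b)$, we are done. Otherwise (9) yields
$$\int_1^2|G_r|\le e^{Cb}\delta,\qquad \max_{[-2,-1]}|G_r|\ge e^{-Cb}.$$
Lemma 5 and (8) now give $e^{-Cb}\le e^{Cb}\delta^\theta$, which is the claim. ∎

### 5.4 Two product measures

*Proof of the lower bound in Proposition 3.* Put $\lambda=n^{1-1/p}$. Suppose that $P,Q$ have degree at most $d$ and that
$$\big|\,\|v\|_1-P/Q\,\big|\le\lambda\varepsilon\quad\text{on }\mathbb B_p^n,\qquad\varepsilon\le1.$$
Normalize $P,Q$ so that $\int Q^2d\mu^n=1$, and define
$$q(x)=\frac1n\sum_{j=1}^n\int Q(v_1,\dots,v_{j-1},x,v_{j+1},\dots,v_n)^2\,d\mu^{n-1}.$$

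By Lemma 7(b), $q$ satisfies the assumptions of Lemma 8. Duality in $L_1(\mu)$ gives a function $g$ with $|g|\le1$, orthogonal to all polynomials of degree at most $2d$, such that
$$\int g\,|x|\,q\,d\mu\ge\gamma e^{-Cb}.$$

The measures $\nu_\pm=(1\pm g/2)\mu$ are admissible, and their moments agree with those of $\mu$ up to order $2d$. Consequently $\int PQ\,d\nu_+^n=\int PQ\,d\nu_-^n$, and
$$\int Q^2d\nu_\pm^n=1,\qquad\int\|v\|_1Q^2\,d\nu_\pm^n=n\int|x|\,q\,d\nu_\pm .$$
The integrals $I_\pm=\int(\|v\|_1Q^2-PQ)\,d\nu_\pm^n$ therefore satisfy
$$I_+-I_-\ge n\gamma e^{-Cb}. \tag{10}$$

The ball contributes at most $\lambda\varepsilon$ to $|I_\pm|$. On the ball $|P|\le2\lambda|Q|$ and $|v_jQ|\le|Q|$, so Lemma 7(a) gives
$$\int P^2d\nu_\pm^n\le8\lambda^2,\qquad\int v_j^2Q^2d\nu_\pm^n\le2.$$
Outside the ball apply Cauchy–Schwarz to $|P|\,|Q|$ and to each $|v_jQ|\,|Q|$, followed by Lemma 7(a). The contribution there is at most
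$$(2\sqrt2\lambda+\sqrt2n)e^{-M/4}\le5ne^{-M/4}.$$
With (10), this shows
$$2\varepsilon\ge n^{1/p}\big(\gamma e^{-Cb}-10e^{-M/4}\big).$$

Since $n\le d^2$, we have $\gamma\ge(Kd)^{-2}$. Also $b\le14d$. For a sufficiently large absolute $K$, the second term in the parentheses is therefore at most half of the first, for every $d$. Fix such a $K$. Then (5) gives $n^{1/p}\gamma\ge c\alpha_p$, and the bound follows. ∎

*Proof of the lower bounds on $R_d$ in Propositions 1 and 2.* Let a quotient $r$ of degree $d$ approximate $\kappa$ within $\varepsilon\le1/4$. On the slice (2), $(1-r)/r$ approximates $f_1$ within $8\varepsilon$. On the slice (3), $S(1-r)/(1+r)$ approximates $f_2$ within $8\varepsilon$. Both are quotients of degree at most $3d$ in $v$, with nonvanishing denominators. Apply Proposition 3 in dimension $n-1$. ∎

## 6 Explicit construction of the quotients

### 6.1 Residuals

We start from the classical identity
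$$|x|=\frac2\pi\int_0^\infty\operatorname{Re}\frac{x}{x+\mathrm is}\,ds .$$

A *residual of degree $D$* for coordinate $j$ is a family $r_s=N_s/Q$, $s>0$, with these properties:

- $Q$ is a positive real polynomial of degree at most $D$, independent of $s$;
- $N_s$ is a complex polynomial of degree at most $D$, with coefficients piecewise continuous in $s$;
- $N_s=Q$ whenever $v_j=-\mathrm is$.

Products of residuals are residuals, and their degrees add.

Suppose that $\int_0^\infty|r_s(v)|ds$ is finite on a ball, and define
$$\varphi(v)=\frac2\pi\int_0^\infty\operatorname{Re}\frac{v_j(1-r_s(v))}{v_j+\mathrm is}\,ds .$$
Then
$$\big|\,|v_j|-\varphi(v)\big|\le\int_0^\infty|r_s(v)|\,ds. \tag{11}$$
The polynomial $Q-N_s$ is divisible by $v_j+\mathrm is$. Thus $Q\varphi$ is a pointwise limit on the ball of real polynomials of degree at most $D$, and so it is such a polynomial itself.

The first two residuals are univariate. From now on $b\ge0$ is an integer parameter.

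- **Chebyshev residual.** Let $r_s^{(1)}(x)=T_{2d}(x)/T_{2d}(-\mathrm is)$, with $Q=1$. Since $|T_{2d}(\mathrm is)|=\cosh(2d\operatorname{arsinh}s)$, for $|x|\le1$ and $0\le\eta\le1$ we have
$$|r_s^{(1)}|\le2(1+s)^{-2d},\qquad\int_\eta^\infty|r_s^{(1)}|\,ds\le\frac2d\,2^{-d\eta}. \tag{12}$$

- **Newman residual.** Following the geometric placement of nodes in [6], take $t_l=2^{-l}\eta$ and
$$r_s^{(2)}(x)=\prod_{l=0}^{b-1}\Big(\frac{t_l-s}{t_l+s}\cdot\frac{(t_l+\mathrm ix)^2}{t_l^2+x^2}\Big)^b .$$
Its degree is $2b^2$, and its modulus is at most $1$ for real $x$. If $2^{-b}\eta\le s\le\eta$, then some $t_l$ lies in $[s,2s]$, and the modulus is at most $3^{-b}$. Hence
$$\int_0^\eta|r_s^{(2)}|\,ds\le2\eta\,2^{-b}. \tag{13}$$

For $b\le d$, use $r^{(1)}r^{(2)}$ with $\eta=b/d$ in (11), and take the even part of the result. We obtain a quotient $\varphi_{d,b}$ of even polynomials with
$$\max_{|x|\le1}\big|\,|x|-\varphi_{d,b}(x)\big|\le\delta_{d,b}:=\frac{(4b+2)2^{-b}}d. \tag{14}$$
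Its denominator is positive and has degree $2b^2$. Its numerator has degree at most $2d+2b^2$.

### 6.2 Poles shared by all coordinates

A fixed pole enters the common denominator once for each of the $n$ coordinates. We now build a residual whose denominator is the same for every $j$.

Assume $d\ge16$, and put $L=\lfloor\frac14\log_2d\rfloor$. For $1\le k\le L$ let
$$J_k=2^k,\qquad\tau_k=\frac1{LJ_k},\qquad m_k=\lceil d\tau_k\rceil\le2d\tau_k .$$
Form a list from $v_1^2,\dots,v_n^2$ and $2J_k$ copies of $\tau_k^2$. Let $A_k(v)$ be its elementary symmetric polynomial of order $J_k$. Let $A_{kj}$ and $A'_{kj}$ be those of orders $J_k$ and $J_k-1$ after $v_j^2$ is removed from the list. All three are positive, and
$$A_k=A'_{kj}\,(v_j^2+t_{kj}^2),\qquad t_{kj}=\sqrt{A_{kj}/A'_{kj}} .$$

**Lemma 9.** If $\|v\|_1\le1$, then $t_{kj}\ge\tau_k$ for all $k,j$, and for every $j$
$$\sum_{k=1}^L\Big(\frac{\tau_k}{t_{kj}}\Big)^2\ge\frac L{256}.$$

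The proof combines a bound on ratios of symmetric polynomials, known from volume sampling [16], with a dyadic form of Stechkin's inequality.

*Proof.* Any $J_k-1$ entries of the list omit at least $J_k$ copies of $\tau_k^2$. Extending them by one entry in all possible ways gives $J_kA_{kj}\ge J_k\tau_k^2A'_{kj}$. This is the first claim.

Mark the $J_k/2$ coordinates of $v$ of largest modulus, or all of them if there are fewer. Let $\sigma_k$ be the Euclidean norm of the others. Any $J_k$ entries include at least $J_k/2$ unmarked ones, so
$$\frac{J_k}2A_{kj}\le(\sigma_k^2+2J_k\tau_k^2)A'_{kj}.$$
It follows that $J_kt_{kj}\le\sqrt{2J_k}\,\sigma_k+2/L$.

Let $v_1^*\ge v_2^*\ge\cdots$ be the moduli of the coordinates, continued by zeros. Splitting into dyadic blocks gives $\sigma_k\le\sum_{l\ge k-1}2^{l/2}v^*_{2^l}$. Therefore
$$\sum_k\sqrt{2J_k}\,\sigma_k\le7\sum_{l\ge0}2^lv^*_{2^l}\le14\|v\|_1 .$$
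We conclude that $L^{-1}\sum_kt_{kj}/\tau_k=\sum_kJ_kt_{kj}\le16$. Jensen's inequality for $t\mapsto t^{-2}$ completes the proof. ∎

For $0<s\le\tau_L$ define
$$r^{(3)}_{s,j}(v)=\prod_{k=1}^L\Big(1-\frac{(v_j+\mathrm is)(v_j-\mathrm i\tau_k)A'_{kj}}{A_k}\Big)^{m_k},$$
and put $r^{(3)}_{s,j}=1$ for $s>\tau_L$. This is a residual for coordinate $j$, of degree $\sum_k2J_km_k\le4d$. Its denominator $\prod_kA_k^{m_k}$ does not depend on $j$.

With $x=v_j$, $t=t_{kj}$ and $\tau=\tau_k$, the expression in parentheses equals
$$\frac{t^2-s\tau+\mathrm ix(\tau-s)}{t^2+x^2}.$$
Since $s\le\tau\le t$, we have $0\le\tau-s\le t(1-s\tau/t^2)$. The modulus of the expression is thus at most $1-s\tau/t^2$. Lemma 9 and $m_k\ge d\tau_k$ give
$$|r^{(3)}_{s,j}(v)|\le e^{-sdL/256}\qquad(s\le\tau_L,\ v\in\mathbb B_1^n). \tag{15}$$

### 6.3 The norm and the kernels

It is enough to achieve the stated errors in degree $Cd$ for $d\ge16$. When the degree is bounded, or the claimed error exceeds a positive constant, the zero function suffices after enlarging $C$. Let $b=\lfloor\sqrt{d/n}\rfloor$, so that $nb^2\le d$.

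*Proof of the upper bound in Proposition 3.* For $p=2$, the quotient $n^{-1/2}\sum_j\varphi_{d,b}(v_j)$ has degree at most $4d$ and error at most $\sqrt n\,\delta_{d,b}$.

For $p=1$, use the residual $r^{(1)}r^{(2)}r^{(3)}$ in each coordinate, with $\eta=256b/(dL)$. Apply (13) for $s\le\eta$, (15) for $\eta<s\le\tau_L$, and (12) for $s>\tau_L$. The error (11) is at most
$$4\eta\,2^{-b}+\frac{512}{dL}e^{-b}+\frac2d\,2^{-d\tau_L}\le\frac C{dL}\,e^{-cb}.$$
For the last term we used $d\tau_L\ge d^{3/4}/L$ and $b\le\sqrt d$.

Now sum over the coordinates. The common denominator has degree at most $4d+2nb^2\le6d$, and the numerator has degree at most $8d$. The total error is at most $Cn\,e^{-cb}/(d\log d)$. ∎

*Proof of the upper bounds on $R_d$ in Propositions 1 and 2.* On $\Omega$, the vectors $x/4$, $y/4$ and $(x-y)/4$ lie in $\mathbb B_1^n$. Replace the three norms in (1) by their approximations. Since $S+\Delta\ge2$, a small error and the degree both increase only by constant factors, and the denominator stays positive.

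On $\Omega_+$ the function $S$ is linear. For $\Delta$ we use a factorization from [17]:
$$|x_j-y_j|=|\sqrt{x_j}-\sqrt{y_j}|\cdot|\sqrt{x_j}+\sqrt{y_j}|.$$
Approximate this product by
$$9\,\varphi_{d,b}\Big(\frac{\sqrt{x_j}-\sqrt{y_j}}3\Big)\,\varphi_{d,b}\Big(\frac{\sqrt{x_j}+\sqrt{y_j}}3\Big). \tag{16}$$
The numerator and denominator of (16) are unchanged when either square root changes sign. They are therefore polynomials in $x_j,y_j$, of degrees at most $2d+2b^2$ and $2b^2$.

With $\delta=\delta_{d,b}$, the error of (16) is at most $6\delta\sqrt{\max\{x_j,y_j\}}+9\delta^2$. Summing and using Cauchy–Schwarz, we approximate $\Delta$ in degree $4d$ with error at most
$$12\sqrt n\,\delta+9n\delta^2. \tag{17}$$
Substitution into (1) finishes the proof. ∎

## 7 Approximation via polynomials

It remains to prove the estimates for $E_d$. Let $p=1$ for $\Omega$ and $p=2$ for $\Omega_+$. In both cases the claim is $E_d\asymp\min\{1,n^{1/p}/d\}$.

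### 7.1 Removing the division

For $b=0$, the function $\varphi_{d,b}$ is a polynomial. By (14) and (17), both $S$ and $U=S+\Delta$ can be approximated within any $\varepsilon\le1$ by polynomials of degree $Cn^{1/p}/\varepsilon$. We have $2\le U\le8$ and $\kappa=2S/U-1$, so it suffices to approximate $1/U$.

Let $D(\varepsilon)$ be the least degree of a polynomial $V$ with $|1-UV|\le\varepsilon$. For $\varepsilon\ge1/32$, compose an approximation of $U$ with a fixed polynomial approximating $1/t$ on $[1,9]$. This gives $D(\varepsilon)\le Cn^{1/p}$.

For $\varepsilon<1/32$, choose $V$ with $|1-UV|\le4\varepsilon$, and a polynomial $\widetilde U$ with $|\widetilde U-U|\le\varepsilon/4$. The Newton step $V'=V(2-\widetilde UV)$ satisfies
$$|1-UV'|=\big|(1-UV)^2+UV^2(\widetilde U-U)\big|\le16\varepsilon^2+\varepsilon/2\le\varepsilon .$$
Thus $D(\varepsilon)\le2D(4\varepsilon)+Cn^{1/p}/\varepsilon$. Iterating gives $D(\varepsilon)\le Cn^{1/p}/\varepsilon$, which proves the upper bounds.

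### 7.2 The lower bound

Without a denominator, we can use measures with much heavier tails than in Section 5.

**Lemma 10.** For every integer $D\ge1$ there are probability measures $\nu_\pm$ on $[-\frac12,\frac12]$, with equal moments up to order $D$, such that
$$\int x^4d\nu_\pm\le D^{-4},\qquad\int|x|\,d\nu_+-\int|x|\,d\nu_-\ge c/D .$$

*Proof.* We may assume that $D$ is odd. Suppose that $\deg u\le D$ and that, for some $\delta\le1$,
$$\big|u(x)-|x|\big|\le\frac\delta D(1+D^4x^4)\quad\text{on }[-1,1].$$
The even polynomial $w(x)=(T_D(x)/(Dx))^4$ satisfies $0\le w\le\min\{1,(Dx)^{-4}\}$ on $[-1,1]$, and $w\ge1/2$ for $|x|\le c/D$. Hence $\big|uw-|x|w\big|\le2\delta/D$ and $|uw|\le3/D$.

By (4), $|(uw)''|\le CD$ on $[-\frac12,\frac12]$. The second difference at $0$ with step $h\le c/D$ gives
$$h-8\delta/D\le CDh^2.$$
Taking $h$ to be a small multiple of $1/D$ shows that $\delta\ge c$.

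By duality for this weighted uniform norm, there is a signed measure $\psi$ on $[-1,1]$ which annihilates polynomials of degree at most $D$ and satisfies
$$\int(1+D^4x^4)\,d|\psi|\le1,\qquad\int|x|\,d\psi\ge c/D.$$
Its positive and negative parts have equal mass. Complete both to probability measures with an atom at $0$, and contract the interval by a factor of two. ∎

Restrict a polynomial approximation of degree $d$ and error $\varepsilon\le1$ to the slice (2) or (3). This gives a polynomial of degree at most $2d$ on $\mathbb B_p^{n'}$. Extend it by zero outside the ball, and call the result $F$. Then $|F|\le2$.

Expanding (2) and (3) shows that, on all of $\mathbb R^{n'}$,
$$|F(v)-1+a_pf_p(v)|\le\varepsilon+C\|v\|_p^2,\qquad a_1=1,\quad a_2=\tfrac45. \tag{18}$$
Outside the ball this follows from $f_p(v)\le\|v\|_p$ and $\|v\|_p>1$.

For a large absolute constant $K'$ put
$$D=\max\{2d,\lceil K'n'^{1/p}\rceil\},\qquad\xi=n'^{1/p}/D\le1/K',$$
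and take $\nu_\pm$ from Lemma 10. Pass from $\nu_+^{n'}$ to $\nu_-^{n'}$ by replacing one factor at a time.

Consider one replacement. If the other coordinates satisfy $\sum_j|v_j|^p\le1/2$, then the whole segment traced by the replaced coordinate lies in the ball. In that case the conditional expectation of $F$ does not change.

The sum $\sum_j|v_j|^p$ has mean at most $\xi^p\le1/4$ and variance at most $n'D^{-2p}$. It therefore exceeds $1/2$ with probability at most $16n'D^{-2p}$. Adding the $n'$ steps gives
$$\Big|\int F\,d\nu_+^{n'}-\int F\,d\nu_-^{n'}\Big|\le64\,\xi^{2p}\le64\,\xi^2 .$$

The expectations of $f_p$ under the two measures differ by at least $c\xi$. Those of $\|v\|_p^2$ are at most $\xi^2$. Thus (18) implies
$$c\xi\le2\varepsilon+C\xi^2.$$
For $K'$ large enough we obtain $\varepsilon\ge c\xi\ge c\min\{1,n^{1/p}/d\}$. This completes the proofs of Propositions 1 and 2. ∎

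## 8 Smooth approximation with bounded second derivatives

Finally we return to the smoothing method of [1]. It replaces each $\max\{a,a'\}$ by $t^{-1}\log(e^{ta}+e^{ta'})$, and each minimum analogously. Each of the $O(n)$ terms of the kernel changes by $O(1/t)$. For $t\ge Cn$, the result has error $O(n/t)$ and second partial derivatives $O(t)$ on $\Omega$.

The near optimality of this smoothing for the maximum function is studied in [18]. For the kernel, an elementary argument shows that its order cannot be improved.

**Proposition 11.** Let $\widetilde\kappa$ be twice continuously differentiable, with $|\partial^2\widetilde\kappa/\partial x_j^2|\le t$ on $\Omega_+$ for every $j$. Then
$$\sup_{\Omega_+}|\widetilde\kappa-\kappa|\ge\tfrac1{16}\min\{1,n/t\}.$$

*Proof.* Let all coordinates of $y$ equal $3/(2n)$. Let $x_j=y_j\pm h$ with independent uniform signs, where $h=1/(2\max\{n,t\})$. The box spanned by these points, paired with $y$, lies in $\Omega_+$.

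By (1), $\kappa(y,y)-\kappa(x,y)\ge nh/2$. Introducing the signs one at a time gives
$$|\mathbb E\,\widetilde\kappa(x,y)-\widetilde\kappa(y,y)|\le nth^2/2\le nh/4.$$
The uniform error is therefore at least $nh/8$. ∎

Measured by second derivatives, the nonnegative and the real-valued kernels are thus equally hard to smooth. Propositions 1 and 2 show that their algebraic degrees are far apart.
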